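# The Self-Noise Limit of Noncoherent Over-the-Air Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noncoherent over-the-air aggregation averages model updates without channel-state information (CSI). Its error includes a fading self-noise that transmit power cannot remove. The self-noise of particular schemes, such as resource-element energy difference (REED), is known exactly. We ask how small any scheme can make it.

Many clients hold high-dimensional updates of norm at most one. They share $m$ resource elements per coordinate at total receive SNR $\rho$, and the server has $R$ antennas. Without feedback, we prove that the minimax mean-squared error $D^\star$ over all encoders and decoders asymptotically satisfies

$$
\frac{1}{2\ln(1+\rho)}\le mR\,D^\star\le\frac1{2\rho}+\frac14 .
$$

These bounds do not depend on the coherence length. They determine the first two terms of the low-SNR expansion and differ by less than $0.004$ dB at $-10$ dB. A stronger form of the lower bound keeps the gap below $0.9$ dB at every SNR. The upper bound is attained by an unbiased energy code whose worst-case error is more than $8$ dB below that of REED. Finally, one feedback message changes the decay from $1/m$ to $1/(m\ln m)$, even when the fading is independent across resource elements. We find the exact constant of this faster law.

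## I. Introduction

Over-the-air federated learning lets the wireless channel add the clients' updates, so that the cost of a round need not grow with the number of clients. Adding amplitudes requires phase alignment, which is hard to maintain in a large network. Noncoherent schemes add energies instead. A received energy fluctuates in proportion to its mean, however, so the aggregate stays noisy at any transmit power.

Many energy representations have been proposed. They include shifted amplitudes [2], [3], types [4], convex combinations of codewords [5], and preprocessed one-sided transmissions [6]. Chen and Bozorgasl [1] introduced REED, which sends the positive and negative parts of each coordinate separately. They computed its variance exactly, showed that it falls inversely with the number of independently faded repetitions, and carried it into a convergence bound for FedAvg. Their analysis leaves open whether this variance is a property of the channel or of the representation.

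The closest optimality results concern restricted scalar designs. Dahl, Chen, and Larsson [7] find the best affine mapping for uniform data and construct better piecewise-affine ones. Azimi-Abarghouyi [8] proves a scale-integrated Fisher-information bound for nonadaptive Bernoulli occupancy designs and avoids it with a probing phase. Lee, Barnes, and Özgür [9] allow arbitrary encoders, but their lower bounds vanish as the number of clients grows and therefore do not capture self-noise.

This paper treats arbitrary vector encoders and arbitrary decoders. It makes three contributions.

- **A converse for all open-loop schemes.** We prove a nonasymptotic lower bound that permits biased decoders, client-dependent codebooks, block fading, and multiple antennas. Under a fourth-moment constraint, the number of clients it requires does not depend on the dimension.
- **A code that nearly attains the converse.** It combines a spherical covering with heavy-tailed energy patterns. It is unbiased, uses the same deterministic encoder at every client, and works for any number of clients.
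- **The exact gain from feedback in fast fading.** Feedback carries no information about future channels in this model. It nevertheless reduces the error by an unbounded factor, which we determine to first order.

Several ingredients have earlier sources. The converse uses a van Trees argument [16], the comparison of Fisher and mutual information in [10], and the gradual revelation of a Gaussian vector familiar from stochastic localization [11]. Convex-hull codebooks appear in [5] and [12], and heavy-tailed weights in precision sampling [13]. The main new steps are a telescoping argument over client populations and an energy design that is efficient for all populations simultaneously.

Section II states the open-loop limit. Section III treats feedback and FedAvg, Section IV evaluates the bounds, and Section V lists what remains open. The main proofs are in the appendices.

## II. Signed Vector Aggregation Without Feedback

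Client $k\in\{1,\dots,K\}$ holds $u_k\in\mathbb R^d$ with $\|u_k\|\le1$. The server wants $\bar u=K^{-1}\sum_ku_k$. On resource element $t\in\{1,\dots,n\}$ it receives

$$
y_t=\sum_{k=1}^K h_{k,t}x_{k,t}+z_t\in\mathbb C^R .
$$

The noise vectors are independent $\mathcal{CN}(0,I_R)$. The fading vectors $h_{k,t}\sim\mathcal{CN}(0,I_R)$ are constant over blocks of $\tau$ consecutive elements and independent across blocks and clients. No terminal knows them. Average channel powers are calibrated as in [1] and absorbed into the symbols. We write $m=n/d$.

Every transmitted sequence must satisfy

$$
\frac1n\sum_t|x_{k,t}|^2\le\frac\rho K,
\qquad
\frac1n\sum_t|x_{k,t}|^4\le P\Big(\frac\rho K\Big)^2, \tag{1}
$$

where $P\ge1$. The first condition is the per-round energy constraint of [1] with equal received budgets, and $\rho$ is the total receive SNR. The second limits peakiness, as is customary for noncoherent channels [14]. For $P=n$ it follows from the first and imposes nothing.

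An *open-loop scheme* consists of measurable encoders $u_k\mapsto(x_{k,t})_t$ and a measurable decoder $(y_t)_t\mapsto\hat u$. All terminals may share randomness. The distortion of a scheme is

$$
D=\sup_{u_1,\dots,u_K}\mathbb E\|\hat u-\bar u\|^2,
$$

and $D^\star$ denotes its infimum over open-loop schemes.

### A. A Lower Bound for All Schemes

For $0<\alpha\le1$, let

$$
C_\alpha=\ln\frac{1+\rho}{1+(1-\alpha)\rho}.
$$

**Theorem 1 (Open-loop converse).** For every $\alpha\in(0,1]$ and every integer $H\ge1$,

$$
\left(\sqrt{D^\star}+\sqrt{\frac1K+\frac1H}\right)^2
\ge
\frac{\dfrac{d}{d+2}\,\dfrac{H}{H+1}\,\alpha^2}
{mR\left(2C_\alpha+\dfrac{H\tau P\rho^2}{K}\right)+1+\ln H}. \tag{2}
$$

Appendix A contains the proof. It considers $H$ client populations whose updates share progressively more of a common Gaussian vector. To estimate the mean of a population, the server must learn something about the most recently shared increment. The information available about that increment is essentially a difference of two log-determinants. An open-loop encoder is the same for all populations, so these differences telescope. One budget $nRC_\alpha$ must therefore serve all $H$ populations.

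**Remark 1 (Correlated fading).** The proof uses only that the output is conditionally $\mathcal{CN}(0,I+\sum_kX_k(u_k))$, where the matrices $X_k\succeq0$ obey the bounds (7) below. It therefore extends to zero-mean proper Gaussian fading with any correlation across time, frequency, and antennas, provided that the clients fade independently and (7) holds.

### B. Multiscale Energy Codes

REED writes a scalar as a nonnegative combination of $+1$ and $-1$. We do the same for $b$ coordinates at a time, with a larger codebook.

**Lemma 1 (Codebook).** For every $\varepsilon>0$ there is $\chi>0$ such that the following holds for all large $b$, with $N=\lfloor e^{\chi b}\rfloor$. There are vectors $c_1,\dots,c_N\in\mathbb R^b$ and a measurable map $p:\mathbb R^b\to\mathbb R_+^N$ such that

$$
\sum_jp_j(v)c_j=v,\qquad \sum_jp_j(v)=\|v\|,\qquad \|c_j\|^2\le\frac{(1+\varepsilon)b}{2\ln N}.
$$

It now suffices to estimate the mass vector $\pi=K^{-1}\sum_kp(v_k)$, where $v_k$ is client $k$'s group of $b$ coordinates. Assign a *pattern* $w\in\mathbb R_+^N$ to each resource element, and let client $k$ send energy $\langle w,p(v_k)\rangle/K$ on it. The energy at each antenna is then exponential with mean $1+\langle w,\pi\rangle$. For patterns $w_1,\dots,w_J$, the average Fisher information per observation is

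$$
\mathcal I(\pi)=\frac1J\sum_{l=1}^J\frac{w_lw_l^{\mathsf T}}{(1+\langle w_l,\pi\rangle)^2}.
$$

The patterns must be fixed without knowing whether $\pi$ is concentrated, diffuse, or a mixture of many scales.

**Lemma 2 (Universal patterns).** Fix $\rho,\varepsilon>0$. For all large $N$ there is a finite list of patterns with $J^{-1}\sum_lw_{l,j}\le\rho$ for every $j$ and with the following property. For every $\pi\in\mathbb R_+^N$, with total mass $a=\sum_j\pi_j$, there is a positive diagonal matrix $V$ such that

$$
\mathcal I(\pi)\succeq V^{-1},
\qquad
\operatorname{tr}V\le\Big(\frac a\rho+\frac{a^2}2+\varepsilon(1+a^2)\Big)\ln N. \tag{3}
$$

The factor $\ln N$ in (3) is the cost of covering all scales. It cancels the factor $1/\ln N$ in Lemma 1, and a constant remains.

**Theorem 2 (Open-loop achievability).** For all $\rho,\varepsilon>0$ there are $m_0,d_0,P_0$ with the following property. Suppose $m\ge m_0$, $d\ge d_0\tau$, and $P\ge P_0$. Then, for every $K$ and $R$, some open-loop scheme satisfies $\mathbb E\hat u=\bar u$ for all inputs and

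$$
mR\,D\le\frac1{2\rho}+\frac14+\varepsilon .
$$

Its encoder is deterministic and common to all clients. Its decoder uses only received energies.

Appendix B proves both lemmas and the theorem.

### C. The Self-Noise Limit

Define

$$
\kappa_-(\rho)=\max_{0<\alpha\le1}\frac{\alpha^2}{2C_\alpha}\ \ge\ \frac1{2\ln(1+\rho)},
\qquad
\kappa_+(\rho)=\frac1{2\rho}+\frac14 .
$$

**Corollary 1 (Minimax distortion).** Fix $\rho$ and $R$. Let $m$, $d/\tau$, $P$, and $K/(m\tau P)$ all tend to infinity. Then

$$
\kappa_-(\rho)\le\liminf mR\,D^\star\le\limsup mR\,D^\star\le\kappa_+(\rho). \tag{4}
$$

Moreover, $\kappa_+/\kappa_-<1.23$ for every $\rho$, and $\kappa_+-\kappa_-=O(\rho)$ as $\rho\to0$.

The corollary is derived at the end of Appendix A.

**Remark 2 (Minimum energy).** The total received energy budget, in units of the noise variance, is $\mathcal E=nR\rho$. We have $\rho\kappa_-\ge1/2$ for all $\rho$, and $\rho\kappa_+\to1/2$ as $\rho\to0$. In the regime of Corollary 1, optimizing over $\rho$ therefore gives the exact first-order energy requirement $\mathcal E=d/(2D)$.

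**Remark 3 (Fixed linear decoding cannot suffice).** Let $\tau=1$. Consider deterministic encoders and an unbiased decoder $\hat u=a_0+\sum_{t,r}a_{t,r}|y_{t,r}|^2$ with fixed coefficients. Give all clients the same $u$, uniform on the unit sphere, and put $\Lambda_t=\mathbb E[|y_{t,r}|^2\mid u]$. Since $\mathbb E[\langle a,u\rangle]_+^2=\|a\|^2/(2d)$, Cauchy–Schwarz gives

$$
1=\sum_{t,r}\mathbb E\big[\langle a_{t,r},u\rangle\Lambda_t\big]
\le\sum_{t,r}\|a_{t,r}\|\sqrt{\frac{\mathbb E\Lambda_t^2}{2d}}
\le\sqrt{\frac{mR\,D}{2}} .
$$

Thus $mR\,D\ge2$, and REED attains this value as $\rho\to\infty$. The decoder of Theorem 2 reaches $1/4$ by choosing its combining weights from the observations.

## III. Feedback and Federated Averaging

### A. Aggregation With Feedback

Now let $\tau=1$, and allow $x_{k,t}$ to depend also on $y_1,\dots,y_{t-1}$. Constraint (1) must hold for every output sequence. Write $D^\star_{\rm fb}$ for the minimax distortion, and define

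$$
\psi(\rho)=
\begin{cases}
\rho/4,&\rho\le1,\\
\rho^2/(1+\rho)^2,&\rho\ge1 .
\end{cases}
$$

**Theorem 3 (Exact law with feedback).** Fix $\rho$ and $R$. Let $m,d,P\to\infty$ with $\ln P=o(d)$ and $\ln P\le(1+o(1))\ln m$. Then both $\sup_KD^\star_{\rm fb}$ and $\liminf_{K\to\infty}D^\star_{\rm fb}$ equal

$$
\frac{1+o(1)}{2\psi(\rho)\,mR\ln P}. \tag{5}
$$

An unbiased scheme with a single broadcast message attains (5).

See Appendix C for the proof. The server first estimates $\pi$ roughly and then assigns resource elements to codewords in proportion to their masses. This removes the factor $\ln N$ in (3) and keeps the gain of Lemma 1.

Taking $P=m$ gives distortion of order $1/(m\ln m)$ whenever $\ln m=o(d)$. By Theorem 1, no open-loop scheme achieves this order for all $K$. If also $\ln d=o(\ln m)$, we may take $P=n$. Then (5) is the exact law under the energy constraint alone.

### B. Consequence for FedAvg

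Consider full-participation FedAvg on $F=K^{-1}\sum_kf_k\ge F_\star$, with $L$-smooth $f_k$, $Q$ local steps, and stepsize $\beta\le1/(8LQ)$. Assume that the stochastic gradients are unbiased and have norm at most $G$. Assume also that their noises have variance at most $\sigma_g^2$ and are conditionally uncorrelated across clients.

Each local increment has norm at most $\beta QG$. After scaling, an unbiased scheme of distortion $D$ gives a conditionally unbiased aggregation error with second moment at most $(\beta QG)^2D$. These are the only channel properties used in [1, Theorem 1], which yields

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\le{}&
\frac{4(F(w^0)-F_\star)}{\beta QT}+2L^2\beta^2Q^2G^2+8L^3\beta^3Q^3G^2\\
&+2L\beta Q\Big(\frac{2\sigma_g^2}K+G^2D\Big),
\end{aligned}
$$

where $w^t$ is the global model in round $t$. The schemes of Theorems 2 and 3 can therefore replace REED without any change to the learning algorithm. Theorem 1 limits how far any open-loop replacement can reduce $D$.

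## IV. Numerical Comparison

REED with $M$ chip pairs has $m=2M$. Under the energy budget in (1), the variance law of [1] gives

$$
mR\,D_{\rm REED}=2+\frac2\rho+\frac1{\rho^2}. \tag{6}
$$

The worst case occurs when every $u_k$ equals $d^{-1/2}(1,\dots,1)$. For $\rho<1/\sqrt2$, REED does better by leaving some elements idle, which lowers (6) to $(2+2\sqrt2)/\rho$. The table uses the better value. Its entries are evaluations of the asymptotic formulas for $mR\,D$.

| Receive SNR | Converse $\kappa_-$ | Multiscale code $\kappa_+$ | REED |
|---|---|---|---|
| $-10$ dB | 5.246 | 5.250 | 48.28 |
| $0$ dB | 0.721 | 0.750 | 5.00 |
| $10$ dB | 0.246 | 0.300 | 2.21 |
| $\infty$ | 0.204 | 0.250 | 2.00 |

Over all SNRs, the REED value exceeds $\kappa_+$ by between $8.1$ and $9.9$ dB. The construction needs a large codebook and a large $m$. We do not claim this gain at the small values of $M$ simulated in [1].

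## V. Conclusion

With many clients and no feedback, the $1/m$ decay of self-noise is a property of the channel. We determined its constant to two orders at low SNR and within $0.9$ dB at every SNR. The best constant lies well below that of coordinate-wise energy differencing. With feedback the decay is faster by a logarithm, and we found its exact constant in fast fading.

Three questions remain open: the exact open-loop constant at a fixed SNR, the limit for signals so peaky that $K/(m\tau P)$ stays bounded, and the gain available from short codes.

## Appendix A: Proofs for the Converse

Throughout, $\Pi(\xi)=\xi/\|\xi\|$ and $\gamma_d=\mathbb E\|\xi\|$ for $\xi\sim\mathcal N(0,I_d)$. Hölder's inequality gives

$$
\gamma_d^2\ge\frac{(\mathbb E\|\xi\|^2)^3}{\mathbb E\|\xi\|^4}=\frac{d^2}{d+2}.
$$

We also use the standard fact that a law with mean $v$ has relative entropy at least $\|v\|^2/(2\delta)$ with respect to $\mathcal N(0,\delta I)$.

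### A. Proof of Theorem 1

*Step 1: a family of populations.* Put $\delta=1/(H+1)$. Let $\zeta_1,\dots,\zeta_{H+1}$ be independent $\mathcal N(0,\delta I_d)$ vectors, and let $\theta_i=\zeta_1+\dots+\zeta_i$, with $\theta_0=0$.

In *scenario* $i\in\{1,\dots,H\}$, the inputs are $u_k=\Pi(\xi_k)$. Given the $\zeta$'s, the $\xi_k$ are independent with law

$$
\alpha\,\mathcal N\big(\theta_{i+1},(H-i)\delta I_d\big)+(1-\alpha)\,\mathcal N(0,I_d).
$$

The first component is the conditional law of $\theta_{H+1}$ given $\theta_{i+1}$.

Take a scheme of finite distortion $D$. Its risk, averaged over the scenarios, is at most $D$. Fix a value of the shared randomness for which this remains true. The encoders are now deterministic.

Given the inputs, the stacked output $y\in\mathbb C^{nR}$ is $\mathcal{CN}(0,\Sigma)$ with $\Sigma=I+\sum_kX_k(u_k)$. Here $X_k$ is block diagonal. For each antenna and coherence block it has a block $xx^*$, where $x$ collects client $k$'s symbols in that coherence block. By (1) and Cauchy–Schwarz,

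$$
\operatorname{tr}X_k\le\frac{nR\rho}K,
\qquad
\|X_k\|_F^2\le\frac{nR\tau P\rho^2}{K^2}. \tag{7}
$$

Define the martingales

$$
\mu_i=\mathbb E[\Pi(\theta_{H+1})\mid\theta_i],
\qquad
A_i=\mathbb E\Big[\sum_kX_k(\Pi(\theta_{H+1}))\Bigm|\theta_i\Big],
$$

and put

$$
\Sigma_i=I+(1-\alpha)A_0+\alpha A_i,\qquad \Phi_i=\mathbb E\ln\det\Sigma_i .
$$

These quantities do not depend on the scenario. In scenario $i$, we have $\mathbb E[\Sigma\mid\theta_i]=\Sigma_i$ and $\mathbb E[\Sigma\mid\theta_{i+1}]=\Sigma_{i+1}$.

*Step 2: the information telescopes.* Let $I_i=I(\zeta_{i+1};y\mid\theta_i)$ in scenario $i$. Gaussian laws maximize entropy for a given covariance, and conditioning reduces entropy. Hence

$$
I_i\le h(y\mid\theta_i)-h(y\mid u_1,\dots,u_K)\le\Phi_i-\mathbb E\ln\det\Sigma .
$$

On the convex set $\{\Sigma\succeq I\}$, the second derivative of $\ln\det$ in a Hermitian direction $Y$ is at least $-\|Y\|_F^2$. Expand around $\Sigma_{i+1}$. The linear term has mean zero, and the clients are conditionally independent, so (7) gives

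$$
\mathbb E\ln\det\Sigma\ge\Phi_{i+1}-\tfrac12\mathbb E\|\Sigma-\Sigma_{i+1}\|_F^2
\ge\Phi_{i+1}-\frac{nR\tau P\rho^2}{2K}.
$$

Jensen's inequality gives $\Phi_1\le\ln\det(I+A_0)$. Since $A_{H+1}\succeq0$, we also have $\Phi_{H+1}\ge\ln\det(I+(1-\alpha)A_0)$. The function

$$
\lambda\mapsto\ln\frac{1+\lambda}{1+(1-\alpha)\lambda}
$$

is increasing and concave, and the eigenvalues of $A_0$ average to at most $\rho$. Thus $\Phi_1-\Phi_{H+1}\le nRC_\alpha$, and

$$
2\sum_{i=1}^HI_i\le nR\Big(2C_\alpha+\frac{H\tau P\rho^2}K\Big). \tag{8}
$$

*Step 3: a covariance identity.* In scenario $i$, let

$$
W_i=\frac{\zeta_{i+1}-\theta_i/i}{\delta}.
$$

This centered Gaussian vector is uncorrelated with $\theta_{i+1}$ and hence independent of it. The output depends on the $\zeta$'s only through $\theta_{i+1}$. Therefore $W_i$ is independent of $y$, and $\mathbb E\langle\hat u,W_i\rangle=0$.

Since $\mathbb E[\theta_i\mid\theta_{H+1}]=i\delta\,\theta_{H+1}$, we have

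$$
\mathbb E\langle\mu_i,\theta_i\rangle=\mathbb E\langle\Pi(\theta_{H+1}),\theta_i\rangle=i\delta\gamma_d .
$$

Also $\mathbb E\langle\mu_i,\zeta_{i+1}\rangle=0$. With $\widetilde W_i=\mathbb E[W_i\mid y,\theta_i]$, it follows that

$$
\mathbb E\langle\hat u-\alpha\mu_i,\widetilde W_i\rangle
=\mathbb E\langle\hat u-\alpha\mu_i,W_i\rangle=\alpha\gamma_d. \tag{9}
$$

The vectors $\theta_i$ and $\mathbb E[\zeta_{i+1}\mid y,\theta_i]$ are orthogonal in $L^2$. Applying the relative-entropy fact to the posterior of $\zeta_{i+1}$ gives

$$
\mathbb E\|\widetilde W_i\|^2
=\frac d{i\delta}+\frac{\mathbb E\|\mathbb E[\zeta_{i+1}\mid y,\theta_i]\|^2}{\delta^2}
\le\frac1\delta\Big(\frac di+2I_i\Big).
$$

By (8),

$$
\frac1H\sum_i\mathbb E\|\widetilde W_i\|^2
\le\frac{H+1}H\,d\left[1+\ln H+mR\Big(2C_\alpha+\frac{H\tau P\rho^2}K\Big)\right]. \tag{10}
$$

*Step 4: return to the empirical mean.* In scenario $i$, given the $\zeta$'s, the vector $\bar u$ has mean $\alpha\mu_{i+1}$ and total variance at most $1/K$. Orthogonality of martingale increments gives $\sum_i\mathbb E\|\mu_{i+1}-\mu_i\|^2\le1$. By the triangle inequality in $L^2$,

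$$
\Big(\frac1H\sum_i\mathbb E\|\hat u-\alpha\mu_i\|^2\Big)^{1/2}
\le\sqrt D+\sqrt{\frac1K+\frac1H}. \tag{11}
$$

Average (9) over $i$, apply Cauchy–Schwarz, and insert (10), (11), and the bound on $\gamma_d$. This proves (2). ∎

### B. Proof of Corollary 1

Put $\omega=K/(m\tau P)$ and $H=\lceil m\min\{\sqrt\omega,m\}\rceil$. Then $H/m$ and $K/m$ tend to infinity, $\ln H=o(m)$, and $H\tau P/K\to0$. So (2) gives the lower bound in (4), and Theorem 2 gives the upper bound.

The choice $\alpha=1$ shows that

$$
\frac{\kappa_+}{\kappa_-}\le\Big(\frac1\rho+\frac12\Big)\ln(1+\rho)=\frac x2\coth\frac x2,
\qquad x=\ln(1+\rho).
$$

This expression is $1+O(\rho^2)$, which gives $\kappa_+-\kappa_-=O(\rho)$. It is increasing and is below $1.13$ for $\rho\le5/2$.

For $\rho\ge5/2$, take $\alpha=\frac57(1+1/\rho)$. Then $C_\alpha=\ln(7/2)$, so $\kappa_-\ge0.2036\,(1+1/\rho)^2$. Since $\kappa_+\le\frac14(1+1/\rho)^2$, the ratio is below $1.23$. ∎

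## Appendix B: Proofs for the Multiscale Code

### A. Proof of Lemma 1

We use Wyner's covering theorem [15]: for fixed $\vartheta\in(0,\pi/2)$, the unit sphere of $\mathbb R^b$ can be covered by $(\sin\vartheta)^{-b(1+o(1))}$ caps of angular radius $\vartheta$.

Choose $r=\cos\vartheta$ so small that $-\ln(1-r^2)<(1+\varepsilon)r^2$, and set $\chi=(1+\varepsilon)r^2/2$. For large $b$, a covering by $N$ caps exists. Let the $c_j$ be their centers divided by $r$. Then

$$
\|c_j\|^2=\frac{1+\varepsilon}{2\chi}\le\frac{(1+\varepsilon)b}{2\ln N}.
$$

Every unit vector has inner product at least $1$ with some $c_j$. By separation, the convex hull of the $c_j$ contains the unit ball. For $v\ne0$, take the minimum-norm vector of convex coefficients representing $v/\|v\|$ and multiply it by $\|v\|$ to obtain $p(v)$. Set $p(0)=0$. ∎

### B. Proof of Lemma 2

Fix $\eta\in(0,1/10)$ and put $\Delta=\sqrt{\ln N}$. We first treat $\pi$ in the compact set

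$$
\mathcal P=\{\pi:\ \pi_j\ge\eta/N\text{ for all }j,\ \ a\le2/\eta\}.
$$

All statements for large $N$ below are uniform over $\mathcal P$.

*Step 1: a random pattern.* Draw $s$ uniformly from $[-2\Delta,\ln N]$. Given $s$, draw for each $j$ an independent Poisson process on $[e^s,e^{s+\Delta}]$ with intensity

$$
\frac{\rho}{\Delta}\,\frac{dx}{x^2}.
$$

Let $w_j$ be the sum of its points. Then $\mathbb Ew_j=\rho$ and $\mathbb E\|w\|^2<\infty$. The law of $w$ does not depend on $\pi$.

For the analysis, put $s_j=\ln(\eta/\pi_j)$. For large $N$, each interval $[s_j-\Delta,s_j]$ lies in the range of $s$. Call a point $x$ of process $j$ *large* if $x\pi_j>\eta$, that is, if $\ln x>s_j$. Given $s$, the large points have total intensity at most

$$
\sum_j\frac{\rho\pi_j}{\Delta\eta}\le\nu:=\frac{2\rho}{\eta^2\Delta},
$$

and $\nu\to0$ as $N\to\infty$.

Let $w^0$ be the contribution of the other points, and put $B=1+\langle w^0,\pi\rangle$. Given $s$, the vector $w^0$ is independent of the large points. The conditional mean of $B$ is

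$$
\bar B(s)=1+\rho g(s),
\qquad
g(s)=\sum_j\pi_j\min\Big\{1,\frac{[s_j-s]_+}\Delta\Big\}.
$$

*Step 2: a diagonal lower bound.* Fix $\phi\in\mathbb R^N$ and put $X=\langle w^0,\phi\rangle$. Keeping only the outcomes with at most one large point gives

$$
\mathbb E\left[\frac{\langle w,\phi\rangle^2}{(1+\langle w,\pi\rangle)^2}\Bigm|s\right]
\ge e^{-\nu}\,\mathbb E\left[\frac{X^2}{B^2}
+\sum_j\int\frac{(X+x\phi_j)^2}{(B+x\pi_j)^2}\frac{\rho\,dx}{\Delta x^2}\Bigm|s\right].
$$

The $j$th integral runs over those $x\in[e^s,e^{s+\Delta}]$ that are large for $j$. Now use

$$
(X+x\phi_j)^2\ge\frac{x^2\phi_j^2}{1+\nu}-\frac{X^2}\nu .
$$

The negative terms integrate to at most $X^2/B^2$ in absolute value, so the first term absorbs them. Jensen's inequality in $B$ then bounds the right side below by

$$
\frac{e^{-\nu}}{1+\nu}\,\frac\rho\Delta\sum_j\phi_j^2\int\frac{dx}{(\bar B(s)+x\pi_j)^2}. \tag{12}
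$$

Suppose $s\in[s_j-(1-\eta)\Delta,s_j]$. Then $x\pi_j$ ranges at least over $(\eta,\eta e^{\eta\Delta}]$. Since $1\le\bar B\le1+2\rho/\eta$, for large $N$ the $j$th integral in (12) is at least

$$
\frac1{\pi_j}\Big(\frac1{\bar B(s)+\eta}-\frac{e^{-\eta\Delta}}\eta\Big)\ge\frac{1-2\eta}{\pi_j\bar B(s)} .
$$

Put $\bar B_j=\Delta^{-1}\int_{s_j-\Delta}^{s_j}\bar B(s)\,ds$. By Cauchy–Schwarz,

$$
\int_{s_j-(1-\eta)\Delta}^{s_j}\frac{ds}{\bar B(s)}\ge\frac{(1-\eta)^2\Delta}{\bar B_j}.
$$

The range of $s$ has length $(1+o(1))\ln N$. Averaging (12) over $s$ therefore gives, for large $N$,

$$
\mathbb E\,\frac{ww^{\mathsf T}}{(1+\langle w,\pi\rangle)^2}
\succeq\operatorname{diag}\Big(\frac{(1-5\eta)\rho}{\pi_j\bar B_j\ln N}\Big). \tag{13}
$$

*Step 3: sum over the scales.* The function $g$ decreases from $a$ to $0$, and almost everywhere

$$
-g'(s)=\frac1\Delta\sum_j\pi_j\mathbf 1\{s_j-\Delta<s<s_j\}.
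$$

Consequently,

$$
\sum_j\pi_j\bar B_j=\int(1+\rho g)(-g')\,ds=a+\frac{\rho a^2}2. \tag{14}
$$

This value depends on $\pi$ only through its total mass.

*Step 4: a finite list.* Draw $J$ independent copies of $w$. The matrix inside the expectation in (13) is continuous in $\pi$ and bounded in norm by $\|w\|^2$. By the uniform law of large numbers, its empirical mean converges almost surely, uniformly on $\mathcal P$. The right side of (13) is uniformly positive definite on $\mathcal P$, and the empirical means of the $w_j$ converge to $\rho$.

Multiplying all patterns by $c\le1$ leaves an information matrix at least $c^2$ times the original. A rescaling with $c\to1$ therefore enforces $J^{-1}\sum_lw_{l,j}\le\rho$ at vanishing cost. Thus some finite list satisfies this constraint and (13) on $\mathcal P$, with $6\eta$ in place of $5\eta$.

*Step 5: arbitrary mass vectors.* For any $\pi\in\mathbb R_+^N$, put $q=\max\{1,\eta a\}$ and $\pi'_j=\pi_j/q+\eta/N$. Then $\pi'\in\mathcal P$ and

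$$
1+\langle w,\pi\rangle\le q\,(1+\langle w,\pi'\rangle).
$$

Hence $\mathcal I(\pi)\succeq q^{-2}\mathcal I(\pi')$. By (13) and (14), there is a positive diagonal $V$ with $\mathcal I(\pi)\succeq V^{-1}$ and

$$
\operatorname{tr}V\le\frac{\ln N}{1-6\eta}\left[\frac{qa+\eta q^2}\rho+\frac{(a+\eta q)^2}2\right].
$$

Since $q\le1+\eta a$, the right side is at most $[a/\rho+a^2/2+O_\rho(\eta)(1+a^2)]\ln N$. Choosing $\eta$ small proves (3). ∎

### C. Proof of Theorem 2

*Step 1: encoding.* Fix $b$ large enough for Lemmas 1 and 2. Pad $u_k$ with zeros and split it into $S=\lceil d/b\rceil$ segments of length $b$. Let $v_{k,i}$ be segment $i$ multiplied by $\sqrt S$. Let $a_i$ be the total mass of $\pi^{(i)}=K^{-1}\sum_kp(v_{k,i})$. By construction and convexity,

$$
\frac1S\sum_i\|v_{k,i}\|^2\le1,\qquad \frac1S\sum_ia_i^2\le1, \tag{15}
$$

and the same bounds hold without the squares.

Assign the resource elements to the segments cyclically. Each segment receives at least $n_0=\lfloor n/S\rfloor$ elements. If $d\ge b\tau$, then $S\ge\tau$, so the elements of any one segment lie in distinct coherence blocks.

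Within segment $i$, use each pattern $r=\lfloor n_0/J\rfloor$ times. On pattern $w_l$, client $k$ sends $\sqrt{\langle w_l,p(v_{k,i})\rangle/K}$. By (15), its total energy is at most

$$
\frac{rJ\rho}K\sum_i\|v_{k,i}\|\le\frac{n\rho}K .
$$

Its sum of fourth powers is at most $nw_{\max}^2/K^2$, where $w_{\max}=\max_{l,j}w_{l,j}$. Thus (1) holds for $P\ge P_0=(w_{\max}/\rho)^2$.

*Step 2: decoding.* Fix a segment and drop its index. Pattern $l$ yields $rR$ exponential observations with mean $\Lambda_l=1+\langle w_l,\pi\rangle$. All observations in the segment are independent.

Let $\hat\Lambda_l=\Lambda_l\Gamma_l$ be the average of the first $r_0$ observations, and let $Y_l$ be the average of the others. Each $\Gamma_l$ is an average of $r_0$ unit exponentials, so its law does not depend on $\pi$. Put

$$
\Gamma_*=\frac{\max_l\Gamma_l^2}{\min_l\Gamma_l^2}.
$$

As $r_0\to\infty$, the $\Gamma_l$ tend to $1$ in probability, and their moments of any fixed positive or negative order stay bounded. We may therefore fix $r_0$ with $\mathbb E\Gamma_*\le1+\varepsilon$.

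Use the weighted least-squares estimate

$$
\hat\pi=\Omega^{-1}\sum_l\frac{w_l(Y_l-1)}{\hat\Lambda_l^2},
\qquad
\Omega=\sum_l\frac{w_lw_l^{\mathsf T}}{\hat\Lambda_l^2}.
$$

Given the $\hat\Lambda_l$, it is unbiased, and its covariance is

$$
\frac1{rR-r_0}\,\Omega^{-1}\Big(\sum_l\frac{w_lw_l^{\mathsf T}}{\Gamma_l^2\hat\Lambda_l^2}\Big)\Omega^{-1}
\preceq\frac{\Gamma_*\,\mathcal I(\pi)^{-1}}{J(rR-r_0)}
\preceq\frac{\Gamma_*V}{J(rR-r_0)} .
$$

The server outputs $S^{-1/2}\sum_j\hat\pi_jc_j$ for this segment. By Lemma 1, this is an unbiased estimate of the corresponding segment of $\bar u$.

*Step 3: distortion.* Since $V$ is diagonal, the segment's mean-squared error is at most

$$
\frac{1+\varepsilon}{SJ(rR-r_0)}\sum_jV_{jj}\|c_j\|^2 .
$$

Sum over the segments and use Lemma 1, (3), and (15):

$$
D\le\frac{(1+\varepsilon)^2\,b}{2J(rR-r_0)}\Big(\frac1\rho+\frac12+2\varepsilon\Big).
$$

The constants $b,J,r_0$ depend only on $\rho$ and $\varepsilon$. As $m,d\to\infty$, the ratio $J(rR-r_0)/(mRb)$ tends to $1$, uniformly in $R$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

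## Appendix C: Proof of Theorem 3

### A. Achievability

Fix a small $\varepsilon>0$ and apply Lemma 1 with $b=\lfloor(1-\varepsilon)\chi^{-1}\ln P\rfloor$. Then $N=P^{1-\varepsilon+o(1)}$, so $N=o(P)$ and $N=o(m)$. Segment the inputs as in Appendix B. Since $b=o(d)$, each segment has $n_0\sim mb$ elements. We describe one segment, in which client $k$ holds $v_k$.

*Step 1: probe.* For each $j$, client $k$ sends $\sqrt{Np_j(v_k)/(\varepsilon K)}$ on $r_0$ elements reserved for $j$. The average received energy, multiplied by $\varepsilon/N$, is

$$
Z_j=(\pi_j+\varepsilon/N)\Gamma_j,
$$

where $\Gamma_j$ is an average of $r_0R$ unit exponentials. Fix $r_0$ so that $\mathbb E\Gamma_j^2\,\mathbb E\Gamma_j^{-2}\le(1+\varepsilon)^2$. Put $Z=\sum_jZ_j$.

*Step 2: allocate.* Set

$$
n_1=(1-2\varepsilon)n_0\min\{1,\rho\},\qquad E_1=(1-2\varepsilon)n_0\rho .
$$

After all segments have been probed, the server broadcasts the integers

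$$
q_j=\lceil n_1(Z_j/Z+\varepsilon/N)\rceil .
$$

Client $k$ then sends $\sqrt{E_1p_j(v_k)/(Kq_j)}$ on $q_j$ fresh elements reserved for $j$.

For large $m$, the two steps use at most $r_0N+(1+\varepsilon)n_1+N\le n_0$ elements. The client's energy in the segment is

$$
\Big(\frac{r_0N}\varepsilon+E_1\Big)\frac{\|v_k\|}K\le\frac{n_0\rho\|v_k\|}K .
$$

Since $q_j\ge\varepsilon n_1/N$, its sum of fourth powers is $O(n_0N)\|v_k\|^2/K^2$. By (15) and $N=o(P)$, constraint (1) eventually holds for every output sequence.

*Step 3: estimate.* Let $\hat\pi_j$ be the sum of $|y|^2-1$ over the $q_jR$ fresh observations, divided by $E_1R$. Given the probe, these estimates are independent and unbiased, with variances

$$
\frac1R\Big(\frac{\pi_j^2}{q_j}+\frac{2\pi_j}{E_1}+\frac{q_j}{E_1^2}\Big).
$$

The Cauchy–Schwarz and Minkowski inequalities give

$$
\mathbb E\frac1{q_j}\le\frac{\sqrt{\mathbb EZ^2\,\mathbb EZ_j^{-2}}}{n_1}
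\le\frac{(1+\varepsilon)(a+\varepsilon)}{n_1(\pi_j+\varepsilon/N)} .
$$

Reconstruct each segment as in Appendix B, and sum using (15). This gives

$$
D\le(1+O(\varepsilon))\,\frac b{2R\ln N}\Big(\frac1{n_1}+\frac2{E_1}+\frac{n_1}{E_1^2}\Big)
=\frac{1+O(\varepsilon)+o(1)}{2\psi(\rho)\,mR\ln P},
$$

uniformly in $K$.

### B. Converse

Fix $s\in(0,1)$. Draw $\theta\sim\mathcal N(0,sI_d)$ and put $u_k=\Pi(\theta+\sqrt{1-s}\,\xi_k)$, with independent standard Gaussian vectors $\xi_k$. Let $\mu(\theta)=\mathbb E[u_k\mid\theta]$. We may fix the shared randomness and project the decoder onto the unit ball without increasing the Bayes risk.

*Step 1: pass to many clients.* Treat the output sequence $y$ as a fixed argument, and define

$$
e_t(\xi)=\sum_k\big|x_{k,t}\big(\Pi(\theta+\sqrt{1-s}\,\xi),y_1,\dots,y_{t-1}\big)\big|^2,
\qquad
\lambda_t=\mathbb E_\xi e_t(\xi),
$$

where $\xi$ is standard Gaussian. By (1) and Cauchy–Schwarz,

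$$
\sum_t\lambda_t\le n\rho,\qquad\sum_t\mathbb E_\xi e_t^2\le nP\rho^2 . \tag{16}
$$

Let $\varphi_\lambda$ be the density of $\mathcal{CN}(0,(1+\lambda)I_R)$. The true density of $y$ given $\theta$ is the average over the inputs of $\prod_t\varphi_{\Lambda_t}(y_t)$, where $\Lambda_t=\sum_k|x_{k,t}|^2$.

For fixed $y$ and $\theta$, each $\Lambda_t$ is a sum of independent terms. It has mean $\lambda_t$ and variance at most $(n\rho)^2/K$. The product density is Lipschitz in $(\Lambda_t)_t\in[0,n\rho]^n$, with a Lipschitz constant that is integrable in $y$. The true law is therefore within $O_{n,R,\rho}(K^{-1/2})$ in total variation of the law with density $\prod_t\varphi_{\lambda_t}(y_t)$, uniformly over schemes. This product is a probability density because $\lambda_t$ depends only on $\theta$ and earlier outputs.

Also $\mathbb E\|\bar u-\mu(\theta)\|^2\le1/K$, and the loss is bounded. As $K\to\infty$, it thus suffices to bound the risk of estimating $\mu(\theta)$ in this surrogate model.

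*Step 2: bound the Fisher information.* The scores of successive outputs are martingale differences. The Fisher information about $\theta$ therefore has trace

$$
\mathcal J(\theta)=R\,\mathbb E\sum_t\frac{\|\nabla_\theta\lambda_t\|^2}{(1+\lambda_t)^2},
\qquad
\nabla_\theta\lambda_t=\frac{\mathbb E_\xi[\xi\,e_t(\xi)]}{\sqrt{1-s}} .
$$

Terms with $\lambda_t=0$ vanish. Otherwise, apply the relative-entropy fact of Appendix A to the law with density $e_t/\lambda_t$ relative to the standard Gaussian. Jensen's inequality then gives

$$
(1-s)\frac{\|\nabla_\theta\lambda_t\|^2}{\lambda_t^2}
\le2\ln\frac{\mathbb E_\xi e_t^2}{\lambda_t^2}
\le2\ln P+\frac{2\,\mathbb E_\xi e_t^2}{P\lambda_t^2}.
$$

The function $\psi$ is increasing and concave, and $\psi(\lambda)\ge\lambda^2/(1+\lambda)^2$. Hence (16) yields

$$
\mathcal J(\theta)\le\frac{2nR}{1-s}\big(\psi(\rho)\ln P+\rho^2\big).
$$

*Step 3: conclude.* For the prior $\mathcal N(0,sI_d)$, the van Trees inequality [16] states that

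$$
\mathbb E\|\hat u-\mu(\theta)\|^2\ge\frac{(\mathbb E\operatorname{div}\mu)^2}{\mathbb E\mathcal J+d/s}.
$$

It applies because $\mu$ and the $\lambda_t$ are smooth in $\theta$ and bounded, with bounded gradients. Gaussian integration by parts gives $\mathbb E\operatorname{div}\mu=\mathbb E\langle\mu,\theta\rangle/s=\gamma_d$. Therefore

$$
\liminf_{K\to\infty}D^\star_{\rm fb}\ge
\frac{d/(d+2)}{\dfrac{2mR}{1-s}\big(\psi(\rho)\ln P+\rho^2\big)+\dfrac1s}.
$$

Let $m,d,P\to\infty$ and then $s\to0$. Together with the achievability bound for arbitrarily small $\varepsilon$, this proves (5). ∎
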